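# When a Half-Circle Is Enough: A Short Proof of the Score Barrier in Dual-Process Memory Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity scores tell a router how far each memory lies from the query, but not on which side. Anonymous (2026) proved that two corpora with the same complete score profile can require opposite actions from RF-Mem's router, and computed the resulting Bayes and minimax regret. We give a simpler proof by placing every vector on one half-circle, where retrieval is nearest-neighbor search on an interval. Reflecting the distractors preserves both the initial scores and the first updated query, so the theorem reduces to comparing distances from one point. The same construction handles the published single-beam Bag procedure with $R\ge2$ rounds, fanout $F$, and any output budget $K\ge RF+1$. This range contains both previously known ranges, and the proof needs only two dimensions and no repeated embeddings.

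## 1 Introduction

A second search helps only if the query moves toward something the first search missed. RF-Mem (Zhang et al., 2026) has to anticipate this from its initial scores when it chooses between a single search, called Familiarity, and a costlier sequence of query updates, called Recollection.

The main theorem of Anonymous (2026, Theorem 1) shows that even the full list of initial scores cannot settle this choice, and it gives the exact regret. Their Theorem 2 extends the result from one expansion to the published multiround procedure. Both proofs build two different updated queries in three dimensions and evaluate their scores in coordinates.

**Contributions.** First, we prove the main theorem for all of its parameter values without evaluating any updated score. The only fact used about the update is that it moves the query part of the way toward the retrieved memory.

Second, we prove the multiround theorem from one invariant, namely that every query stays in a fixed interval. One argument covers both parameter ranges of the original and enlarges them.

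Third, the multiround corpora have distinct embeddings, and their losses survive small perturbations. This was previously established only for a budget quadratic in $R$.

## 2 Related Literature

The closest work is Anonymous (2026), which contains the only earlier proofs we know. The separation theorems and regret formulas are theirs. So are the division of the corpus into seeds, distractors and a target, the use of a reflection fixing the query, and the plan of confining queries to a region and counting Bag entries. What is new here is the planar construction, which reflects the distractors instead of the seeds, and the interval invariant it allows. Appendix A compares the proofs.

RF-Mem's update is a form of Rocchio (1971) feedback, and deciding when to apply such feedback is the problem of selective query expansion (Cronen-Townsend et al., 2004). Ranking points of a line by distance from a reference point, which forgets their sides, is the unfolding picture of Coombs (1950). Documents on a circular arc appear in a different ranking counterexample in TRIM (2026, Appendix A.6). Sun & Surdeanu (2026, Proposition 2) bound the angle through which an anchored query can turn, and our invariant is a bound of the same kind. The minimax step is the classical least-favorable-prior argument (Wald, 1950). Our proofs invoke no result from these works.

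## 3 RF-Mem and Decision-Theoretic Setup

We use the model of Anonymous (2026). A corpus $\mathcal M=(z_1,\dots,z_n)$ is an indexed list of unit vectors in $\mathbb R^d$ with exactly one relevant entry $y$. For a unit query $q$, its score profile is $V=(\langle q,z_i\rangle)_{i=1}^n$. Write $\mathrm{Top}_k(x;\mathcal M)$ for the $k$ entries having the largest inner products with $x$, with ties broken by a fixed index order. For $\alpha\in[0,1)$, *updating* a query $x$ with a unit vector $g$ produces

$$x'=\frac{\alpha x+(1-\alpha)g+q}{\|\alpha x+(1-\alpha)g+q\|}.\tag{1}$$

**One expansion.** Familiarity returns $\mathrm{Top}_3(q;\mathcal M)$. Recollection takes the top-scoring memory $z$, updates $q$ with $z$ to obtain $q'$, and returns $\{z\}\cup\mathrm{Top}_2(q';\mathcal M\setminus\{z\})$.

**Single-beam Bag procedure.** This is Algorithm 3 of Zhang et al. (2026) with beam width one and no score floor, as specified by Anonymous (2026, Appendix A.3). Familiarity returns $\mathrm{Top}_K(q;\mathcal M)$. Recollection starts from $x=q$ and an empty Bag, and in rounds $r=0,\dots,R-1$ does the following.

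1. Retrieve $\mathrm{Top}_{N_r}(x;\mathcal M)$ from the full corpus, where $N_r=(r+1)F$. With one beam, this set is the only cluster and is never pruned.
2. Update $x$ with the normalized centroid of that set.
3. Insert each retrieved index not yet in Bag, storing its score under the new query. Stop if $|\mathrm{Bag}|\ge K$.

The output consists of the $K$ best entries of Bag, or all of Bag if $|\mathrm{Bag}|\le K$.

**Loss and regret.** Action $A\in\{\mathrm F,\mathrm R\}$ has loss $L_A=\ell_A+\beta C_A$. Here $\ell_A$ is $1$ if the output misses $y$ and $0$ otherwise, the costs $C_{\mathrm R}>C_{\mathrm F}\ge0$ are fixed, and $\beta>0$. Put $\Delta_c=\beta(C_{\mathrm R}-C_{\mathrm F})$.

A router may randomize, and it is *score-only* if it observes only $V$. Given corpora $\mathcal M_\pm$, its regret $\mathrm{Reg}_\pm$ is its expected loss on $\mathcal M_\pm$ minus the loss of the better action there. Under the equal prior, $\mathcal R^\star_{\mathcal V}$ is the least expected loss of a score-only router, and $\mathcal R^\star_{\mathcal G}$ is that of a router observing all embeddings.

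We call $(\mathcal M_+,\mathcal M_-)$ a *separating pair* if the corpora share the query, the indexed profile $V$ and the relevant memory $y$, and

$$(\ell_{\mathrm F},\ell_{\mathrm R})=(1,0)\ \text{ on }\mathcal M_+,\qquad(\ell_{\mathrm F},\ell_{\mathrm R})=(1,1)\ \text{ on }\mathcal M_-.$$

## 4 Geometry of Recollection on a Half-Circle

Fix a unit vector $u\perp q$ and put $e(t)=(\cos t)\,q+(\sin t)\,u$ for $t\in[-\pi/2,\pi/2]$. We refer to $e(t)$ by its angle $t$, so the initial query is $0$. Two elementary facts suffice.

**(G1) Nearer points rank higher.** The score of $t$ under query $x$ is $\cos(x-t)$, which strictly decreases with $|x-t|\in[0,\pi]$.

**(G2) Mixtures lie in between.** A positive combination of vectors $e(t_i)$ with $|t_i|<\pi/2$ is nonzero. Its angle lies between the least and greatest $t_i$, strictly unless they coincide. Indeed, its $q$-component is positive and its slope is a weighted average of the slopes $\tan t_i$.

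**Theorem 1 (Complete-score separation).** *Let $d\ge2$, $\alpha\in[0,1)$, $0<a<s<1$ and $\Delta_c\in(0,1)$. The one-expansion procedure has a separating pair in which the top initial score is $s$ and the initial score of $y$ is $a$. The only optimal action is Recollection on $\mathcal M_+$ and Familiarity on $\mathcal M_-$, so no score-only router is optimal on both. Moreover,*

$$\mathcal R^\star_{\mathcal V}-\mathcal R^\star_{\mathcal G}=\tfrac12\min\{\Delta_c,1-\Delta_c\},\qquad\inf_{\text{score-only}}\max\{\mathrm{Reg}_+,\mathrm{Reg}_-\}=\Delta_c(1-\Delta_c).\tag{2}$$

This is Theorem 1 of Anonymous (2026), with $d\ge3$ relaxed to $d\ge2$. Appendix B.1 proves it from the picture below, in which $z$ is the seed (the top-scoring memory) and each $w$ is a distractor.

```
M−   ------------------q--q'--z--------w-w-y
M+   w-w---------------q--q'--z------------y
```

Seen from $q$, the target $y$ is farthest in both rows. Seen from $q'$, it is still farthest in the first row, but it has overtaken the distractors in the second.

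**Theorem 2 (Single-beam Bag separation).** *Let $d\ge2$, $\alpha\in[0,1)$ and $\Delta_c\in(0,1)$, and take integers $F\ge1$, $R\ge2$ and $K\ge RF+1$. The single-beam Bag procedure has a separating pair in which each corpus consists of $n=K+1$ distinct embeddings. Both runs complete all $R$ rounds, use widths $N_r<K$, and never normalize a zero vector. The optimal actions and the formulas (2) are as in Theorem 1.*

Theorem 2 of Anonymous (2026) assumes either $R=2$ and $K\ge2F+1$, or $R\ge2$ and $K\ge(R+1)F+1$. Each implies $K\ge RF+1$. The proof is in Appendix B.2.

**Corollary 1 (Stability).** *For the pair constructed in Theorem 2, the failure losses and the completion of all $R$ rounds persist under every sufficiently small perturbation of the memories on the unit sphere. If the perturbed corpora still share $V$ and $y$, then (2) also persists.*

## 5 Discussion

On a half-circle, the score profile determines each memory up to a sign, and these signs alone produce the full regret in (2). Two dimensions are necessary, since for $d=1$ the query and the profile determine the corpus.

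The condition $K\ge RF+1$ says exactly that every scheduled width obeys RF-Mem's published restriction $N_r<K$. Within that restriction, Theorem 2 covers every single-beam setting in which separation is possible. If $R=1$ or $\alpha=1$, every search uses the query $q$, so Recollection returns a subset of Familiarity's output. We do not treat competing beams, or the probe-cost and entropy results of Anonymous (2026).

**AI use statement.** An AI model produced this paper, including its proofs. They have not been machine-checked.

**Reproducibility statement.** There are no experiments. Appendix B relies only on the definitions of Section 3 and on (G1) and (G2).

## A Relation to the Original Proofs

The original arguments are already elementary. The table records which of their steps become unnecessary.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Construction | Coordinates in $\mathbb R^3$ | Points of an interval |
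| First updated query | One per corpus, computed and normalized | Shared, and never computed |
| Success and failure | Explicit score formulas and inequalities between them | Order of distances |
| Later rounds | A cone invariant for $\mathcal M_-$; duplicates and tie order for $\mathcal M_+$ | One interval invariant for both |
| Budget | Two ranges, argued separately | One range containing both |
| Distinct embeddings with Bag | A separate perturbation estimate, for $K\ge F[R(R+1)/2-1]+1$ | Part of the construction |

Their Corollary 5 also supplies an explicit perturbation radius, which our Corollary 1 does not.

## B Proofs

### B.1 Proof for Theorem 1

*Construction.* Put $\sigma=\arccos s$ and $\theta=\arccos a$, so that $0<\sigma<\theta<\pi/2$. By (G2), updating $q$ with $\sigma$ gives a query $\varphi\in(0,\sigma)$. Choose $\psi_1,\psi_2$ with $\max\{\sigma,\theta-\varphi\}<\psi_1<\psi_2<\theta$, and set

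$$\mathcal M_+=(\sigma,-\psi_1,-\psi_2,\theta),\qquad\mathcal M_-=(\sigma,\psi_1,\psi_2,\theta),\qquad y=e(\theta).$$

*Separation.* Cosine is even, so the profiles agree. In both corpora $\sigma$ is nearest to $0$ and $\theta$ is farthest. Hence Familiarity misses $y$, and Recollection searches again from $\varphi$. In $\mathcal M_-$ it misses $y$, because $\varphi<\psi_1<\psi_2<\theta$. In $\mathcal M_+$ it returns $y$, because $\theta-\varphi<\psi_j+\varphi$ for $j=1,2$.

*Regret.* For any separating pair, Recollection is better by $1-\Delta_c>0$ on $\mathcal M_+$ and worse by $\Delta_c>0$ on $\mathcal M_-$. A router observing the embeddings can tell the corpora apart and attain zero regret. A score-only router recollects with the same probability $p\in[0,1]$ on both, so

$$\mathrm{Reg}_+=(1-p)(1-\Delta_c),\qquad\mathrm{Reg}_-=p\Delta_c.$$

Their average is affine in $p$, so its minimum is the smaller endpoint value, $\frac12\min\{\Delta_c,1-\Delta_c\}$. Their maximum is at least the weighted average

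$$\Delta_c\,\mathrm{Reg}_++(1-\Delta_c)\,\mathrm{Reg}_-=\Delta_c(1-\Delta_c),$$

with equality at $p=1-\Delta_c$. □

### B.2 Proof for Theorem 2

*Construction.* Put $n=K+1$ and $\varepsilon=1/(4n)$. Choose seeds $0<t_1<\dots<t_F<\varepsilon$. By (G2), updating $q$ with their normalized centroid gives a query $\varphi\in(0,\varepsilon)$. Choose distractors $\pi/2-\varphi<t_{F+1}<\dots<t_K<\pi/2$, and set

$$\mathcal M_\pm=(t_1,\dots,t_F,\ \mp t_{F+1},\dots,\mp t_K,\ \pi/2),\qquad y=e(\pi/2).$$

The profiles agree and rank $y$ last, so Familiarity misses it in both corpora.

*Invariant.* Call a query $x$ *central* if $|x|<\pi/4-\varepsilon$. Such a query is at distance less than $\pi/4$ from every seed and more than $\pi/4$ from every other memory, and all distractors lie on one side of it. By (G1):

> (∗) A central query ranks the seeds above all other memories and ranks the distractors in index order. In $\mathcal M_-$ it ranks $y$ last.

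We show by induction that every query of either run is central. The initial query $0$ is central. If $x$ is central, the retrieved set contains the seeds, since $N_r\ge F$. No memory has a negative $q$-component, so the sum of the retrieved vectors has $q$-component at least $\cos t_1>1/2$. Its norm is at most $n$. The normalized centroid therefore exists, and its angle $\gamma$ satisfies

$$\cos\gamma>\frac1{2n}=2\varepsilon>\sin2\varepsilon=\cos(\pi/2-2\varepsilon).$$

Thus $\gamma/2$ is central. The numerator in (1) equals

$$\alpha\,e(x)+\alpha\,e(0)+(1-\alpha)\,[\,e(0)+e(\gamma)\,],$$

and the bracket is a positive multiple of the bisector $e(\gamma/2)$. Since $x$, $0$ and $\gamma/2$ are all central, (G2) shows that the next query is defined and central.

*Separation.* By (∗), round $r$ retrieves a subset of $\{1,\dots,N_r\}\cup\{n\}$. These sets increase with $r$, so after round $r$,

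$$|\mathrm{Bag}|\le N_r+1\le K,$$

and the last inequality is strict for $r<R-1$. Hence $N_r<K$, all $R$ rounds run, and the whole Bag is returned.

In $\mathcal M_-$, the target always ranks last and is never retrieved. In $\mathcal M_+$, round $0$ retrieves exactly the seeds, so round $1$ searches from $\varphi$. The target is then at distance $\pi/2-\varphi$, while distractor $j$ is at distance $t_j+\varphi>\pi/2$. So $y$ has rank $F+1\le N_1$ and enters Bag.

The pair is therefore separating, and the regret paragraph of B.1 applies. □

### B.3 Proof for Corollary 1

Consider every query obtained from $q$ by at most $R$ updates, each using the normalized centroid of some index set that contains the seeds. There are finitely many such sequences of index sets. The induction in B.2 shows that all the resulting queries are defined and central. They therefore depend continuously on the memories near the constructed pair.

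At these queries, (∗) is a finite list of strict score inequalities. So are the statements that $y$ ranks last under $q$, and that in $\mathcal M_+$ it outranks every distractor after the first update with the seeds. All of these persist under a sufficiently small perturbation.

By induction, each set retrieved in a perturbed run contains the seeds, so each query of that run is among those just considered. The separation paragraph of B.2 uses only the listed rankings, so it gives the same failure losses and the completion of all rounds. If $V$ and $y$ are still shared, the pair is separating and (2) follows from B.1. □
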